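# Worst-Case and Generic Convergence Rates of an Algorithm for the Symmetric Low Rank Orthogonal Approximation of a Symmetric Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Hu proved that a shifted polar iteration for the symmetric rank $r$ orthogonal approximation of a real symmetric tensor of order $m\ge3$ and dimension $n$ converges globally, with objective error $O(p^{-1-\kappa})$ after $p$ steps. We enlarge their exponent $\kappa$ for all $m$, $n$ and $r$. For $r<n$, the new exponent has the optimal order in $m$: the best exponent $\kappa^*$ valid for all tensors satisfies $(c_0m)^D\le 1+1/\kappa^*\le(9m)^D$, where $D$ is the dimension of the Stiefel manifold and $c_0>0$ is an absolute constant. For a generic tensor, we show that the unmodified algorithm converges R-linearly from every initial point, which settles a problem left open by Du and Hu. These results assume a lower bound on the shift, which is implied by either of their conditions.

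**Key words:** *symmetric tensor, low rank orthogonal approximation, polar decomposition, Łojasiewicz exponent, worst-case rate, linear convergence*

**Mathematics Subject Classification:** *15A18, 15A69, 90C26*

## 1 Introduction

Orthogonal approximations of symmetric tensors are used in independent component analysis, latent variable models and image processing. The symmetric low rank orthogonal approximation (SLROA) problem asks for a nearest tensor of the form $\sum_{i=1}^r\lambda_i\mathbf x_i^m$, where the vectors $\mathbf x_i\in\mathbb R^n$ are orthonormal. It is a polynomial optimization problem on a Stiefel manifold of dimension $D=nr-r(r+1)/2$.

Methods based on the polar decomposition, for this problem and its variants, are studied in [5,8,16,19], and Jacobi-type methods in [15]. Du and Hu [7] combined the polar iteration with the shift of Kolda and Mayo [13]. They proved that, for a sufficiently large shift, the iterates converge for every tensor, and the objective error after $p$ steps is $O(p^{-1-\kappa})$ with
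$$1+1/\kappa=m(6m-3)^{D+r(r+1)-1}.\tag{1.1}$$
This exponent comes from the gradient inequality of D'Acunto and Kurdyka [6]. Linear convergence for generic tensors is left open in [7].

Li and Zhang [16] obtain linear convergence of polar iterations under a nondegeneracy assumption on the limit. For nonsymmetric tensors, generic linear convergence is due to Hu and Li [10] in rank one, and to Hu and Ye [11,12,21] in higher rank. The algorithms in [11,12,21] have a truncation step that deletes columns with small weights. The algorithm of [7] has no such step, so KKT points with zero weights must be analyzed, and these need not be isolated even for a generic tensor.

We improve the main theorem of [7] in three respects, without changing the algorithm.

1. For all tensors, we replace (1.1), which grows like $m^{D+r(r+1)}$, by a quantity that grows like $m^D$. For every $r<n$, we construct tensors showing that the power $D$ cannot be lowered. For $r=n\ge4$, it cannot be lowered below $D-3$. The examples need $m$ to be large, and give no information when $m<60$.
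2. For a generic tensor, we prove R-linear convergence from every initial point, including convergence to points with zero weights.
3. We weaken the condition on the shift. For fixed $r<n$ and $m\to\infty$, the new threshold is asymptotically half of the old one and is asymptotically optimal.

Our upper bound uses the minimization of the gradient norm over level sets, as in [6], and a count of complex critical points, as in [9,14,18]. The lower bound starts from the classical chain of equations $y_{l+1}=y_l^d$; see Kollár [14, Example 1]. The new difficulty is to run one chain through all $D$ dimensions of the Stiefel manifold, although the objective function applies a single form to each column separately. For a different iteration, examples with exponentially small rate exponents are given in [20].

Section 2 describes the algorithm and states the main theorem, and Section 3 collects technical lemmas. Global convergence is proved in Section 4. Sections 5 and 6 give the upper and lower bounds for the sublinear rate. Section 7 treats generic tensors, and Section 8 concludes.

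## 2 Preliminaries and Algorithmic Description

### 2.1 Notation

Throughout, $m\ge3$, $n\ge2$ and $1\le r\le n$. We identify a real symmetric tensor $\mathcal A\in\mathrm S(\otimes^m\mathbb R^n)$ with the form $\mathbf x\mapsto\mathcal A\mathbf x^m$. The gradient of this form is $m\mathcal A\mathbf x^{m-1}$ and its Hessian is $m(m-1)\mathcal A\mathbf x^{m-2}$. Let
$$\rho=\rho(\mathcal A):=\max\{|\mathcal A\mathbf x^m|:\|\mathbf x\|=1\}.$$
By Banach's theorem [3], if $\|\mathbf x\|\le1$, then the norm of $\mathcal A\mathbf x^{m-1}$ and the spectral norm of $\mathcal A\mathbf x^{m-2}$ are at most $\rho$.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\operatorname{sym}B:=(B+B^\top)/2$. The Stiefel manifold $\mathrm{St}(r,n):=\{X\in\mathbb R^{n\times r}:X^\top X=I\}$ has dimension
$$D=nr-\bar r=\binom n2-\binom{n-r}2,\qquad\text{where }\bar r:=\frac{r(r+1)}2.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$, and $u\sim v$ if $u=(1+o(1))v$. A property holds for a *generic* tensor if it holds outside a proper algebraic subset of $\mathrm S(\otimes^m\mathbb R^n)$.

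### 2.2 The approximation problem and the algorithm

For $X=[\mathbf x_1,\dots,\mathbf x_r]\in\mathrm{St}(r,n)$, the weights minimizing $\|\mathcal A-\sum_i\lambda_i\mathbf x_i^m\|$ are $\lambda_i=\mathcal A\mathbf x_i^m$. Thus SLROA is equivalent to
$$\max_{X\in\mathrm{St}(r,n)}f(X),\qquad f(X):=\sum_{i=1}^r(\mathcal A\mathbf x_i^m)^2.\tag{2.1}$$
With these weights, define
$$K(X):=[\lambda_1\mathcal A\mathbf x_1^{m-1},\dots,\lambda_r\mathcal A\mathbf x_r^{m-1}],\qquad S(X):=\operatorname{sym}(X^\top K(X)).$$
Then $\nabla f=2mK$. The normal space at $X$ consists of the matrices $XB$ with $B$ symmetric. Hence the Riemannian gradient satisfies
$$\operatorname{grad}f=2m(K-XS),\qquad\|\operatorname{grad}f\|^2=4m^2(\|K\|^2-\|S\|^2).\tag{2.2}$$
Its zeros are the KKT points of (2.1). We study the algorithm of [7], with the stopping test omitted.

> **Algorithm A**
>
> **Input:** a tensor $\mathcal A$, a matrix $X^{(0)}\in\mathrm{St}(r,n)$, and parameters $\gamma,\epsilon$. Set $\alpha:=(\gamma+\epsilon)/m$.
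>
> **For** $p=0,1,2,\dots$, compute a polar decomposition
> $$K(X^{(p)})+\alpha X^{(p)}=X^{(p+1)}H^{(p+1)},$$
> where $X^{(p+1)}\in\mathrm{St}(r,n)$ and $H^{(p+1)}$ is symmetric positive semidefinite.

If the orthonormal factor is not unique, any choice is allowed. Our condition on the shift is
$$\gamma+\epsilon>m\min\Big\{m-1,\ \frac{m-1}2+\frac{\sqrt{r-1}}4\Big\}\rho(\mathcal A)^2.\tag{2.3}$$
Let
$$N:=\min\left\{\frac{(4m-1)^{nr}}{(2m-1)^{\bar r}},\ \frac{(2m-1)^{nr+r+\bar r}(m+1)^{\bar r}}{(m-1)^{2\bar r+1}}\right\}.\tag{2.4}$$
For a sequence generated by Algorithm A under (2.3), we write $f^*:=\lim_pf(X^{(p)})$. Let $\kappa^*=\kappa^*(m,n,r)$ be the supremum of the numbers $\kappa$ such that $f^*-f(X^{(p)})=O(p^{-1-\kappa})$ for every tensor, every shift satisfying (2.3) and every initial point. The implied constant may depend on the sequence.

**Theorem 2.1 (Worst-Case and Generic Rates).** *Suppose that (2.3) holds.*

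(a) *For every tensor and every initial point, $\{X^{(p)}\}$ converges to a KKT point $X^*$ of (2.1), and*
$$f(X^*)-f(X^{(p)})=O\big(p^{-1-\frac1{N-1}}\big),\qquad\|X^{(p)}-X^*\|=O\big(p^{-\frac1{2N-2}}\big).$$

(b) *There is an absolute constant $c_0>0$ such that, whenever $r<n$,*
$$(c_0m)^D\le1+1/\kappa^*\le N\le(9m)^D.$$
*If in addition $m\ge60r$, the first inequality holds with $c_0=1/45$.*

(c) *For a generic tensor and every initial point, $\{X^{(p)}\}$ and $\{f(X^{(p)})\}$ converge R-linearly.*

*Proof.* Part (a) is given by Theorems 4.1 and 5.1, part (b) by Corollary 6.4, and part (c) by Theorem 7.1. □

Both conditions in [7, Theorem 2.1] imply $\gamma+\epsilon>m(m-1)\rho^2$, and hence (2.3). The threshold in (2.3) is strictly smaller than $m(m-1)\rho^2$ when $\mathcal A\ne0$ and $r\le4(m-1)^2$.

The number (1.1) equals $m(6m-3)^{nr+\bar r-1}$, so it always exceeds $N$. For $m=n=r=3$, it is about $8.8\times10^{16}$, whereas $N\approx1.5\times10^5$. The first entry of (2.4) has the order $m^D$, and the second is smaller when $n$ is sufficiently large.

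## 3 Technical Lemmas

The first lemma refines the use of the polar error bound in [7,11].

**Lemma 3.1 (One Step).** *Suppose that (2.3) holds. There are $c,C>0$ such that every step $X\mapsto Y=X+\Delta$ of Algorithm A satisfies*
$$f(Y)-f(X)\ge c\|\Delta\|^2,\qquad\|\operatorname{grad}f(X)\|\le C\|\Delta\|.\tag{3.1}$$
*If $S(X)$ is positive semidefinite, then also*
$$m\alpha\|\Delta\|\le\|\operatorname{grad}f(X)\|.\tag{3.2}$$

*Proof.* Write $V:=K+\alpha X=YH$. Since $X$ and $Y$ are orthonormal, every symmetric matrix $B$ satisfies
$$\langle YB,\Delta\rangle=-\langle XB,\Delta\rangle=\tfrac12\langle\Delta B,\Delta\rangle.\tag{3.3}$$
On the unit ball, the Hessian of $(\mathcal A\mathbf x^m)^2$ is bounded below by $-2m(m-1)\rho^2I$. Taylor's formula and (3.3) give
$$\begin{aligned}f(Y)-f(X)&\ge2m\langle YH-\alpha X,\Delta\rangle-m(m-1)\rho^2\|\Delta\|^2\\&\ge m\big(\lambda_{\min}(H)+\alpha-(m-1)\rho^2\big)\|\Delta\|^2.\end{aligned}\tag{3.4}$$

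The diagonal entries of $X^\top K$ are $\lambda_i^2\ge0$. The squares of the other entries in its $i$-th column sum to at most $\lambda_i^2(\rho^2-\lambda_i^2)\le\rho^4/4$. So the off-diagonal part of $S$ has norm at most $\sqrt r\rho^2/2$. The eigenvalues of a traceless symmetric $r\times r$ matrix are bounded in modulus by $\sqrt{(r-1)/r}$ times its norm. Therefore $\lambda_{\min}(S)\ge-\sqrt{r-1}\,\rho^2/2$.

For a unit vector $\mathbf u$, we have $\|H\mathbf u\|=\|V\mathbf u\|\ge\mathbf u^\top X^\top V\mathbf u=\alpha+\mathbf u^\top S\mathbf u$. Thus
$$\lambda_{\min}(H)\ge\max\{0,\ \alpha-\sqrt{r-1}\,\rho^2/2\}.$$
Together with (2.3) and (3.4), this proves the first inequality in (3.1).

Next, $K=\Delta H+X(H-\alpha I)$, and the last term is normal at $X$. Hence $\|\operatorname{grad}f(X)\|\le2m\|\Delta H\|$. Since $H$ is uniformly bounded, the second inequality follows.

Finally, $V=X(S+\alpha I)+\frac1{2m}\operatorname{grad}f(X)$. By (3.3),
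$$0\le\langle V,\Delta\rangle=-\tfrac12\langle\Delta(S+\alpha I),\Delta\rangle+\tfrac1{2m}\langle\operatorname{grad}f(X),\Delta\rangle,$$
which gives (3.2). □

The next statement is the classical inequality of [17], applied on a finite cover of a compact level set.

**Lemma 3.2 (Łojasiewicz's Gradient Inequality).** *For each $f^*\in\mathbb R$, there are $\theta\in(1/2,1)$ and $c>0$ such that $\|\operatorname{grad}f(X)\|\ge c|f(X)-f^*|^\theta$ for all $X\in\mathrm{St}(r,n)$ with $f(X)$ sufficiently close to $f^*$.*

We also need the following formula of Nie and Ranestad [18, Proposition 2.1 and Theorem 2.2].

**Lemma 3.3 (Number of Critical Points).** *Let $s\le\nu$, and let $g,q_1,\dots,q_s$ be generic polynomials of degrees $d_0,d_1,\dots,d_s$ in $\nu$ variables. The number of complex solutions $(\mathbf x,\mu)$ of $\nabla g=\sum_i\mu_i\nabla q_i$, $q_1=\dots=q_s=0$ is*
$$d_1\cdots d_s\sum_{i_0+\dots+i_s=\nu-s}(d_0-1)^{i_0}\cdots(d_s-1)^{i_s}.$$

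If $1\le d_i<d_0$ for all $i\ge1$, then summing geometric series bounds this number by
$$\Lambda:=(d_0-1)^\nu\prod_{i=1}^s\frac{d_i}{d_0-d_i}.\tag{3.5}$$
A perturbation argument, similar to the one in [18], transfers this bound to value functions with arbitrary data.

**Lemma 3.4 (Degree of a Value Function).** *Let $g,q_1,\dots,q_s$ be real polynomials on $\mathbb R^\nu$ of degrees at most $d_0,d_1,\dots,d_s$, where $1\le d_i<d_0$ for $i\ge1$. Suppose that $q=(q_1,\dots,q_s):\mathbb R^\nu\to\mathbb R^s$ is proper, and that $\tau\mathbf e_1$ is an attained regular value of $q$ for every $\tau$ in a nonempty interval $\mathcal I$. Put*
$$\psi(\tau):=\min\{g(\mathbf x):q(\mathbf x)=\tau\mathbf e_1\}.$$
*Then there is a nonzero polynomial $Q(\tau,z)$ with $\deg_zQ\le\Lambda$ and $Q(\tau,\psi(\tau))=0$ on $\mathcal I$.*

*Proof.* Let $\Psi(\mathbf w,\mathbf b):=\min\{g(\mathbf x)+\mathbf w^\top\mathbf x:q(\mathbf x)=\mathbf b\}$. By properness and the implicit function theorem, the attained regular values of $q$ form an open set $U$, and $\Psi$ is continuous on $\mathbb R^\nu\times U$. Every minimizer has Lagrange multipliers. So the image of the polynomial map
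$$\Theta:\mathbb C^{\nu+s}\to\mathbb C^{\nu+s},\qquad(\mathbf x,\mu)\mapsto(\mathbf w,\mathbf b)=\Big(\sum_i\mu_i\nabla q_i(\mathbf x)-\nabla g(\mathbf x),\ q(\mathbf x)\Big)$$
contains $\mathbb R^\nu\times U$, and $\Theta$ is dominant.

The field extension $\mathbb C(\mathbf x,\mu)\supset\mathbb C(\mathbf w,\mathbf b)$ therefore has a finite degree $\delta$. A generic fiber of $\Theta$ consists of $\delta$ points at which the Jacobian is invertible. These solutions persist when $g+\mathbf w^\top\mathbf x$ and the $q_i-b_i$ are perturbed to generic polynomials of degrees $d_0,\dots,d_s$. Hence $\delta\le\Lambda$ by Lemma 3.3.

Take the minimal polynomial of $g(\mathbf x)+\mathbf w^\top\mathbf x$ over $\mathbb C(\mathbf w,\mathbf b)$ and clear denominators. This gives a nonzero polynomial $\widetilde Q(\mathbf w,\mathbf b,z)$ of degree at most $\delta$ in $z$. Evaluation at minimizers shows that $\widetilde Q(\mathbf w,\mathbf b,\Psi(\mathbf w,\mathbf b))=0$ on $\mathbb R^\nu\times U$. Choose real $\mathbf w_0,\mathbf b_0$ with $\widetilde Q(\mathbf w_0,\mathbf b_0,\cdot)\not\equiv0$, and write
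$$\widetilde Q(\varepsilon\mathbf w_0,\tau\mathbf e_1+\varepsilon\mathbf b_0,z)=\varepsilon^k\big(Q(\tau,z)+\varepsilon Q'(\varepsilon,\tau,z)\big)$$
with polynomials $Q\ne0$ and $Q'$. Substitute $z=\Psi(\varepsilon\mathbf w_0,\tau\mathbf e_1+\varepsilon\mathbf b_0)$, divide by $\varepsilon^k$, and let $\varepsilon\to0$. We obtain $Q(\tau,\psi(\tau))=0$. □

**Lemma 3.5 (Interpolation).** *Let $a\ge1$ and $b\ge2a+1$. For each $j$, let $\phi_j$ be an analytic function on the unit sphere near $\mathbf e_j$. There is a form $h$ of degree $b$ such that, for every $j$, we have $h(\mathbf z)=\phi_j(\mathbf z)+O(\|\mathbf z-\mathbf e_j\|^{a+1})$ on the sphere.*

*Proof.* Let $T_j$ be the Taylor polynomial of degree $a$ of $z_j^{-b}\phi_j$ in the local coordinates $z_i/z_j$, $i\ne j$. Then $z_j^bT_j$ is a form of degree $b$ with the required expansion at $\mathbf e_j$. It is divisible by $z_j^{a+1}$, so it does not affect the expansions at the other points. Take $h=\sum_jz_j^bT_j$. □

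## 4 The Global Convergence

Given Lemma 3.1, convergence follows by the standard argument of [1,2]. We include it because its estimates are used later.

**Theorem 4.1 (Global Convergence).** *Under (2.3), every sequence generated by Algorithm A converges to a KKT point $X^*$. Put $\beta_p:=f^*-f(X^{(p)})$, and suppose that*
$$\|\operatorname{grad}f(X^{(p)})\|\ge c\beta_p^\theta\quad\text{for all large }p.\tag{4.1}$$
*If $\theta=1/2$, then $\beta_p$ and $\|X^{(p)}-X^*\|$ tend to zero R-linearly. If $1/2<\theta<1$, then*
$$\beta_p=O\big(p^{-\frac1{2\theta-1}}\big),\qquad\|X^{(p)}-X^*\|=O\big(p^{-\frac{1-\theta}{2\theta-1}}\big).$$

*Proof.* By (3.1), the values $f(X^{(p)})$ increase to a limit $f^*$. If some $\beta_p$ is zero, then the sequence is constant from that index on, at a KKT point. So assume that every $\beta_p$ is positive. Lemma 3.2 gives (4.1) for some $\theta<1$.

At a step where the inequality in (4.1) holds, (3.1) yields $\beta_p-\beta_{p+1}\ge c\beta_p^\theta\|X^{(p+1)}-X^{(p)}\|$. Using (3.1) again, and the concavity of $t^{1-\theta}$, we get
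$$\beta_p-\beta_{p+1}\ge c\beta_p^{2\theta},\qquad\|X^{(p+1)}-X^{(p)}\|\le C(\beta_p^{1-\theta}-\beta_{p+1}^{1-\theta}).\tag{4.2}$$
The steps are thus summable, and the limit satisfies $\|X^{(p)}-X^*\|\le C\beta_p^{1-\theta}$. It is a KKT point by (3.1).

If $\theta=1/2$, then $\beta_{p+1}\le(1-c)\beta_p$. If $\theta>1/2$, then convexity gives
$$\beta_{p+1}^{1-2\theta}-\beta_p^{1-2\theta}\ge(2\theta-1)\beta_p^{-2\theta}(\beta_p-\beta_{p+1})\ge c.$$
The stated rates follow. □

The next example shows that, for $r<n$, the minimum in (2.3) cannot be replaced by a number smaller than $(m-2)/2$.

**Example 4.2.** Let $r<n$ and $\mathcal A\mathbf z^m=\operatorname{Re}(z_1+\mathrm iz_2)^m+\sum_{j=3}^{r+1}z_j^m$, so that $\rho=1$. Identify the first coordinate plane with $\mathbb C$, and let $X_\varphi:=[e^{\mathrm i\varphi},\mathbf e_3,\dots,\mathbf e_{r+1}]$. A step fixes the last $r-1$ columns and replaces the first by the normalization of
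$$v=\cos(m\varphi)e^{-\mathrm i(m-1)\varphi}+\alpha e^{\mathrm i\varphi}.$$
If $0<\alpha<(m-2)/2$, the intermediate value theorem gives $\varphi\in(0,\frac\pi{2m})$ with $\alpha=\cos(m\varphi)\sin((m-2)\varphi)/\sin2\varphi$. Then $e^{\mathrm i\varphi}v$ is real and positive, so the iterates alternate between $X_\varphi$ and $X_{-\varphi}$.

## 5 The Sublinear Convergence Rate

**Theorem 5.1 (Sublinear Rate).** *Under (2.3), every sequence generated by Algorithm A satisfies (4.1) with $\theta=1-\frac1{2N}$. Hence it has the rates in Theorem 2.1(a).*

*Proof.* We may assume that $\beta_p>0$ for all $p$. On $\mathrm{St}(r,n)$, the function $f$ has finitely many critical values, and its range is a finite union of closed intervals. So some interval $\mathcal I=(f^*-t_0,f^*)$ consists of attained regular values. For $\tau\in\mathcal I$, put
$$\psi(\tau):=\frac1{4m^2}\min\{\|\operatorname{grad}f(X)\|^2:X\in\mathrm{St}(r,n),\ f(X)=\tau\}>0.$$

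**Part I. An equation for $\psi$.** In view of (2.2), we apply Lemma 3.4 to $g=\|K\|^2-\|S\|^2$ in two ways.

First, take the $nr$ entries of $X$ as variables. Then $d_0=4m$. The constraints are $f=\tau$, of degree $2m$, and the $\bar r$ quadratic equations $X^\top X=I$. The number (3.5) is the first entry of (2.4).

Second, take $X$, the vector $\lambda$ and the symmetric matrix $S$ as $nr+r+\bar r$ independent variables. Now $K$ has degree $m$, and $d_0=2m$. The constraints are:

- the $\bar r+1$ quadratic equations $\|\lambda\|^2=\tau$ and $X^\top X=I$;
- the $r$ equations $\lambda_i=\mathcal A\mathbf x_i^m$, of degree $m$;
- the $\bar r$ equations $S=\operatorname{sym}(X^\top K)$, of degree $m+1$.

The number (3.5) is the second entry of (2.4).

In both cases the constraint map is proper. The constraints not involving $\tau$ have independent gradients and define $\mathrm{St}(r,n)$ or a graph over it. Since $\tau$ is a regular value of $f$, the hypotheses of Lemma 3.4 hold. Thus $Q(\tau,\psi(\tau))=0$ for a nonzero polynomial $Q$ with $\deg_zQ\le N$.

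**Part II. The order of $\psi$.** The function $\psi$ is positive and semialgebraic. Its Puiseux expansion gives $\psi(f^*-t)\sim Ct^\mu$ as $t\downarrow0$, with $\mu$ rational. Lemma 3.2 implies $\mu<2$.

Write $Q(f^*-t,z)=\sum_{i\le N}Q_i(t)z^i$. After the substitution $z=\psi(f^*-t)$, a nonzero term has order $\operatorname{ord}_0Q_i+i\mu$ in $t$. The sum vanishes, so two of these orders coincide. Hence $\mu$ has denominator at most $N$, and therefore $\mu\le2-1/N$. It follows that $\|\operatorname{grad}f(X^{(p)})\|^2\ge c\beta_p^{2-1/N}$ for large $p$. □

## 6 The Sharpness of the Sublinear Rate

We first show that a certain type of flat maximizer forces slow convergence on an open set of initial points.

**Lemma 6.1 (Slow Sequences).** *Suppose that $K(\bar X)=\bar X$ and that, in analytic coordinates $(t,\mathbf v,\omega)$ on $\mathrm{St}(r,n)$ centered at $\bar X$,*
$$f=f(\bar X)-t^{2M}-\|\mathbf v\|^2.\tag{6.1}$$
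*Here $t$ is a scalar, $M\ge2$ is an integer, and the vectors $\mathbf v,\omega$ may be absent. For every shift satisfying (2.3), there is a nonempty open set of initial points for which*
$$f^*-f(X^{(p)})\ge cp^{-1-\frac1{M-1}},\qquad\|X^{(p)}-X^*\|\ge cp^{-\frac1{2M-2}}\qquad(p\ge1).\tag{6.2}$$

*Proof.* Since $S(\bar X)=I$, Lemma 3.1 shows that a step from a point near $\bar X$ satisfies
$$\|\Delta\|\asymp\|\operatorname{grad}f\|\asymp\|\mathbf v\|+|t|^{2M-1}.\tag{6.3}$$
In particular, $\|\operatorname{grad}f\|\ge c(f(\bar X)-f)^\theta$ with $\theta=1-\frac1{2M}$. While the iterates remain near $\bar X$, (4.2) therefore holds with $\beta_p=f(\bar X)-f(X^{(p)})$, and the distance travelled is at most $C\beta_0^{1-\theta}$. So a sequence that starts close enough to $\bar X$ stays in any prescribed neighborhood of $\bar X$. Its limit has $t=0$ and $\mathbf v=0$, and $f^*=f(\bar X)$.

Let $t_p,\mathbf v_p$ be the coordinates of $X^{(p)}$, and put $\eta_p:=|t_p|^{2M-1}$. By (3.1) and (6.3), $\beta_{p+1}\le\beta_p-c_1\|\mathbf v_p\|^2$ for a fixed $c_1\in(0,1)$. Convexity and (6.3) give $t_{p+1}^{2M}\ge t_p^{2M}-C\eta_p(\|\mathbf v_p\|+\eta_p)$. Subtracting and using Young's inequality, we find a fixed $C_1>0$ with
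$$\|\mathbf v_{p+1}\|^2\le(1-c_1/2)\|\mathbf v_p\|^2+C_1\eta_p^2.$$

Let $L:=2\sqrt{C_1/c_1}$. If $t_p\ne0$ and $\|\mathbf v_p\|\le L\eta_p$, then
$$\|\mathbf v_{p+1}\|^2\le(1-c_1/4)L^2\eta_p^2,\qquad|t_{p+1}-t_p|\le C(1+L)|t_p|^{2M-1}.$$
In a sufficiently small neighborhood, the second inequality gives $\eta_{p+1}^2\ge(1-c_1/4)\eta_p^2$. Hence the conditions $t_p\ne0$ and $\|\mathbf v_p\|\le L\eta_p$ are preserved by the iteration. They hold for $p=0$ on a nonempty open set of points close to $\bar X$.

For these initial points, the second inequality also gives $|t_{p+1}|^{2-2M}\le|t_p|^{2-2M}+C$. Thus $|t_p|\ge cp^{-1/(2M-2)}$, and (6.2) follows. □

We now construct such maximizers with large $M$. Each column in the chain receives a small quantity from the preceding column, raises it to successive powers, and passes the result on through an orthogonality relation. Auxiliary forms distinguish the columns, so that one tensor can impose different equations on each of them.

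**Proposition 6.2 (Flat Maximizers).** *Let $a\ge2$, $q\ge1$, $R\ge1$, $w\ge0$ and $k$ be integers, and let $d\ge5$ be odd. Suppose that*
$$\max\{n-r,q\}\le k<n,\qquad k\ge3\ \text{ if }r=n,\qquad R\binom{q-1}w\ge r,\tag{6.4}$$
$$m\ge(4R+5)(2a+2),\qquad m\ge(4R+1)(2a+2)+8w+2d.\tag{6.5}$$
*Then some $\mathcal A\in\mathrm S(\otimes^m\mathbb R^n)$ satisfies the hypotheses of Lemma 6.1 with*
$$M=\prod_{j=k+1}^na\,d^{\,j-1-q}.$$

*Proof.* Number the columns of $X=(x_{ij})$ by $j=n-r+1,\dots,n$, and let $\bar X:=[\mathbf e_{n-r+1},\dots,\mathbf e_n]$. Call column $j$ *active* if $j>k$, and *idle* otherwise. The simplest case is $q=1$, $w=0$ and $k=n-r$, in which there are no idle columns.

**Part I. The equations.** Let $T$ be the Chebyshev polynomial of degree $4R+5$. It is odd. At each of the distinct positive points
$$\zeta_\nu:=\cos\frac{2\pi(\nu+1)}{4R+5},\qquad\nu=0,\dots,R,$$
we have $T=1$, $T'=0$ and $T''<0$. By (6.4), the active columns can be given distinct labels $(\nu_j,B_j)$, where $1\le\nu_j\le R$ and $B_j$ is a $w$-element subset of $\{1,\dots,q-1\}$.

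For active $j$, define linear functions of $\mathbf z\in\mathbb R^n$ by
$$(y_{j,1},\dots,y_{j,j-1}):=(z_1,\dots,z_{j-2},z_{j+1}),\qquad\text{where }z_{n+1}:=0.$$
Choose $b\in\{2a+1,2a+2\}$ with the parity of $m$. Lemma 3.5 provides quartic forms $h_1,\dots,h_{q-1}$ and a form $h$ of degree $b$ with the following expansions on the sphere near $\mathbf e_j$, where $s=\|\mathbf z-\mathbf e_j\|$:
$$\begin{aligned}h_l&=\mathbf 1_{B_j}(l)+y_{j,l}+O(s^2)&&\text{for active }j,\\h&=\zeta_{\nu_j}+y_{j,q}-z_{j-1}^a+O(s^{a+1})&&\text{for active }j,\\h&=\zeta_0+z_{\sigma(j)}+O(s^2)&&\text{for idle }j.\end{aligned}\tag{6.6}$$
Here $\mathbf 1_{B_j}$ is the indicator function of $B_j$, $\sigma(j):=j-1$ for $j\ge2$, and $\sigma(1):=3$. The index $j=1$ occurs only when $r=n$.

For active $j$, put
$$g_{j,l}:=\begin{cases}h_l-\mathbf 1_{B_j}(l),&1\le l<q,\\h-\zeta_{\nu_j},&l=q,\\y_{j,l}-y_{j,l-1}^d,&q<l\le j-1.\end{cases}$$

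**Part II. The tensor.** Define
$$W_j:=\prod_{\substack{0\le\nu\le R\\\nu\ne\nu_j}}(h^2-\zeta_\nu^2)\prod_{l\in B_j}h_l,\qquad P:=T(h)-h\sum_{j>k}W_j^2\sum_{l\ne q}g_{j,l}^2.$$
By (6.5), $\deg P\le m$. The polynomials $W_j^2$ and $g_{j,l}^2$, $l\ne q$, are even. So the degree of every homogeneous component of $P$ has the parity of $m$. Multiplying these components by powers of $\|\mathbf z\|^2$ gives a form $\mathcal A\mathbf z^m$ that equals $P$ on the sphere.

Let $j$ be active. Near $\mathbf e_j$, we have $h>0$, $W_j\ne0$ and $1-T(h)\asymp g_{j,q}^2$. Consider another active index $i$. If $\nu_i\ne\nu_j$, then $W_i$ is divisible by $g_{j,q}$. Otherwise it is divisible by $h_l=g_{j,l}$ for some $l\in B_i\setminus B_j$. Consequently, on the sphere near $\mathbf e_j$,
$$1-P^2\asymp1-P\asymp\sum_{l=1}^{j-1}g_{j,l}^2.\tag{6.7}$$

Every $W_i$ is divisible by $h-\zeta_0$. So for idle $j$, there is a positive analytic function $U_j$ near $\mathbf e_j$ such that
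$$1-P^2=\big((h-\zeta_0)U_j\big)^2.\tag{6.8}$$
In both cases, $\mathbf e_j$ is a local maximizer of $P$ on the sphere, with value $1$. Hence $\mathcal A\mathbf e_j^{m-1}=\mathbf e_j$, so that $K(\bar X)=\bar X$ and $f(\bar X)=r$.

**Part III. The chain.** The active columns range over $\mathrm{St}(n-k,n)$. We regard $g_{j,l}$ and $y_{j,l}$ as functions on this manifold by evaluating them at $\mathbf x_j$. Put
$$t_j:=x_{j-1,j},\qquad t:=t_{k+1},\qquad s_j:=\|\mathbf x_j-\mathbf e_j\|,$$
and let $\mathbf u$ be the vector of all the $g_{j,l}$ except $g_{n,n-1}$.

At the base point, $\mathrm dg_{j,l}=\mathrm dy_{j,l}$ and $\mathrm dx_{j+1,j}=-\mathrm dx_{j,j+1}$. Thus the differentials of $t$ and of the components of $\mathbf u$ are, up to sign, exactly the $\mathrm dx_{ij}$ with $i<j$ and $j>k$. These form a basis of the cotangent space. So $(t,\mathbf u)$ is a system of analytic coordinates.

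Consider the curve $\mathbf u=0$ as $t\to0$. By (6.6), the definition of $g_{j,l}$ and the identity $y_{n,n-1}=0$, we have $y_{j,l}=O(s_j^2)$ for all $j$ and $l$. We claim that
$$s_j\sim|t_j|,\qquad\text{and}\qquad t_{j+1}\sim-y_{j,j-1}\ \text{ if }j<n.\tag{6.9}$$

We use downward induction on $j$. Always $x_{jj}=1+O(s_j^2)$. In column $n$, every off-diagonal entry other than $t_n$ is some $y_{n,l}$, so $s_n\sim|t_n|$.

Let $j<n$, and assume (6.9) for all larger indices. The relation $\mathbf x_j^\top\mathbf x_{j+1}=0$ gives
$$x_{jj}\,t_{j+1}+x_{j+1,j+1}\,y_{j,j-1}=O(s_js_{j+1})=o(|t_{j+1}|).$$
Hence $t_{j+1}\sim-y_{j,j-1}$ and $s_{j+1}=O(s_j^2)$. By the induction hypothesis, $s_i=O(s_j^2)$ for every $i>j$. For $i\ge j+2$, orthogonality now gives
$$|x_{ij}|=|\mathbf x_j^\top(\mathbf e_i-\mathbf x_i)|\le s_i=O(s_j^2).$$
So all off-diagonal entries of column $j$ other than $t_j$ are $O(s_j^2)$, and $s_j\sim|t_j|$. This proves (6.9).

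For $j<n$, the equation $g_{j,q}=0$ now yields $y_{j,q}\sim t_j^a$. The remaining equations of column $j$, together with (6.9), give
$$t_{j+1}\sim-t_j^{\,ad^{j-1-q}}.$$
In the last column, the same computation gives $g_{n,n-1}\sim-t_n^{\,ad^{n-1-q}}$. When $q=n-1$, this is read directly from (6.6). Therefore $g_{n,n-1}\sim\pm t^M$ along the curve.

**Part IV. The normal form.** Let $F:=\sum_{j>k}(1-P(\mathbf x_j)^2)$. Since $g_{n,n-1}(t,\mathbf u)=g_{n,n-1}(t,0)+O(\|\mathbf u\|)$, (6.7) gives
$$F\asymp\|\mathbf u\|^2+g_{n,n-1}^2\asymp\|\mathbf u\|^2+t^{2M}.$$
The Hessian of $F$ in $\mathbf u$ is therefore positive definite. The analytic Morse lemma with a parameter gives coordinates $(t,\mathbf u')$ in which $F=\|\mathbf u'\|^2+\chi(t)$. Here $\chi(t)$ is the local minimum of $F(t,\cdot)$, so $\chi(t)\asymp t^{2M}$. After an analytic change of the variable $t$, we have $\chi(t)=t^{2M}$.

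For idle $j$, put $v_j:=(h(\mathbf x_j)-\zeta_0)U_j(\mathbf x_j)$. Its differential at $\bar X$ is a nonzero multiple of $\mathrm dx_{\sigma(j),j}$. The pairs $\{\sigma(j),j\}$ are distinct subsets of $\{1,\dots,k\}$. Hence these differentials are independent on the tangent vectors that fix the active columns. So $t$ and $\mathbf v:=(\mathbf u',(v_j))$ extend to coordinates $(t,\mathbf v,\omega)$ on $\mathrm{St}(r,n)$. By (6.8), $r-f=t^{2M}+\|\mathbf v\|^2$. □

**Theorem 6.3 (Lower Bounds).** *In each case below, there are a tensor and an integer $M\ge2$ such that, for every shift satisfying (2.3), the estimates (6.2) hold on a nonempty open set of initial points. In particular, $1+1/\kappa^*\ge M$.*

(a) *If $r<n$ and $m\ge60r$, one can take $M\ge(m/45)^D$.*

(b) *If $r=n\ge4$ and $m\ge60r$, one can take $M\ge(m/45)^{D-3}$.*

(c) *If $m\ge100$ and $D>12r^{3/2}$, one can take $M\ge(m/4)^{D-12r^{3/2}}$.*

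*Proof.* We choose the parameters in Proposition 6.2 and apply Lemma 6.1. Write
$$D':=\sum_{j=k+1}^n(j-1)=\binom n2-\binom k2=\frac{(n-k)(n+k-1)}2.$$

**Part I. Proof of (a) and (b).** Take $k=n-r$ in (a) and $k=3$ in (b), so that $D'=D$ and $D'=D-3$, respectively. Let $q=1$, $w=0$, $R=r$ and $a=\lfloor m/(30r)\rfloor\ge2$. Let $d$ be the largest odd integer not exceeding $m/4$. Then (6.4) holds, and (6.5) follows from $2a+2\le3a\le m/(10r)$.

Since $a\ge m/(45r)$ and $d\ge m/5$, we have $M\ge(m/5)^{D'}(9r)^{-(n-k)}$. Moreover, $9r\le3^{r+1}\le3^{n+k-1}$, so $(9r)^{n-k}\le9^{D'}$. Thus $M\ge(m/45)^{D'}$.

**Part II. Proof of (c).** Take $a=w=2$, $R=1$, $q=\lceil\sqrt{2r}\,\rceil+2$ and $k=\max\{n-r,q\}$. Let $d$ be the largest odd integer not exceeding $(m-46)/2$. Then (6.5) holds and $d\ge m/4$.

We have $4\le q\le4\sqrt r$ and $\binom{q-1}2\ge r$. Also $\binom q2\le8r<D\le\binom n2$, so $q<n$ and (6.4) holds. Finally, $D'\ge D-\binom q2$, which gives
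$$M\ge d^{D'-qr}\ge(m/4)^{D-12r^{3/2}}.\qquad\square$$

**Corollary 6.4 (Optimal Order).** *The inequalities in Theorem 2.1(b) hold.*

*Proof.* Since $r<n$, we have $D\ge\bar r\ge r^2/2$. By Theorem 5.1,
$$1+1/\kappa^*\le N\le(4m-1)^D\Big(\frac{4m-1}{2m-1}\Big)^{\bar r}\le(4m)^D(11/5)^D\le(9m)^D.$$

For $m\ge60r$, the lower bound is Theorem 6.3(a). Suppose that $m<60r$. If Theorem 6.3(c) applies, then
$$1+1/\kappa^*\ge(m/4)^D(15r)^{-12r^{3/2}}\ge\Big(\frac m4(15r)^{-24/\sqrt r}\Big)^D,$$
and $(15r)^{-24/\sqrt r}$ is bounded below by a positive absolute constant.

In the remaining cases, either $m<100$, or $r^2/2\le12r^{3/2}$ and hence $r\le576$. So $m$ is bounded by an absolute constant, and $(c_0m)^D\le1$ for a small enough absolute $c_0$. □

The second estimate in (6.2) also shows that the rate $O(p^{-1-\kappa})$ in [7, Theorem 2.1] must be read as a rate for the objective values, as in [7, Theorem 6.1]. It can fail for the iterates.

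## 7 The Generic Linear Convergence Rate

The function $f$ need not be a Morse function for any tensor. For instance, let $m$ be odd and $r\le n-2$. Take a KKT point of the rank $r-1$ problem, and append a unit vector $\mathbf x$ that is orthogonal to its columns and satisfies $\mathcal A\mathbf x^m=0$. There are infinitely many such vectors, and each gives a KKT point of (2.1). We therefore treat the zero weights as additional equations in a transversality argument.

**Theorem 7.1 (Generic Linear Convergence).** *For a generic tensor, every KKT point $X^*$ of (2.1) has a neighborhood on which*
$$|f(X)-f(X^*)|\le C\|\operatorname{grad}f(X)\|^2.\tag{7.1}$$
*Consequently, under (2.3), both $\{X^{(p)}\}$ and $\{f(X^{(p)})\}$ converge R-linearly from every initial point.*

*Proof.* For $J\subset\{1,\dots,r\}$, let $X_J$ consist of the columns of $X$ indexed by $J$, and put $f_J(X_J):=\sum_{i\in J}\lambda_i^2$. The map $X\mapsto X_J$ is a submersion to $\mathrm{St}(|J|,n)$, which is a point if $J$ is empty.

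**Part I. Transversality.** On the open set of pairs $(\mathcal A,X)$ with $\lambda_i\ne0$ for all $i\in J$, consider
$$\Gamma_J(\mathcal A,X):=\big(\operatorname{grad}f_J(X_J),\ (\lambda_j)_{j\notin J}\big).$$
This is a section of the vector bundle with fiber $T_{X_J}\mathrm{St}(|J|,n)\times\mathbb R^{r-|J|}$. We show that its derivative with respect to $\mathcal A$ is surjective.

Let $([\xi_i]_{i\in J},(\eta_j)_{j\notin J})$ belong to the fiber. Apply Lemma 3.5 with $a=1$ and $b=m$, in an orthonormal basis extending $X$. It gives a symmetric tensor $\mathcal E$ with
$$\mathcal E\mathbf x_i^{m-1}=\frac{\xi_i}{2m\lambda_i}\quad(i\in J),\qquad\mathcal E\mathbf x_j^{m-1}=\eta_j\mathbf x_j\quad(j\notin J).$$
Tangency implies $\mathbf x_i^\top\xi_i=0$, so $\mathcal E\mathbf x_i^m=0$ for $i\in J$. Hence the derivative of $\Gamma_J$ in the direction $\mathcal E$ is the prescribed element.

The zero set $Z_J$ of $\Gamma_J$ is therefore a smooth semialgebraic manifold. By the semialgebraic Sard theorem [4, Theorem 9.6.2], the critical values of the projection $Z_J\to\mathrm S(\otimes^m\mathbb R^n)$ form a semialgebraic set of positive codimension. The union of these sets over all $J$ lies in a proper algebraic subset.

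Fix $\mathcal A$ outside that subset. At any $(\mathcal A,X)\in Z_J$, every direction $\mathcal E$ lifts to a tangent vector $(\mathcal E,\xi)$ of $Z_J$, and then $\partial_{\mathcal A}\Gamma_J[\mathcal E]=-\partial_X\Gamma_J[\xi]$. So $\partial_X\Gamma_J$ is surjective as well.

**Part II. The local form of $f$.** Let $X^*$ be a KKT point, and let $J$ be the set of indices of its nonzero weights. The function $\sum_{j\notin J}\lambda_j^2$ has zero differential at $X^*$. Hence $X_J^*$ is a critical point of $f_J$, and $(\mathcal A,X^*)\in Z_J$. By Part I, the map
$$\xi\mapsto\big(\operatorname{Hess}f_J(X_J^*)[\xi_J],\ (\mathrm d\lambda_j[\xi])_{j\notin J}\big)$$
is surjective. It follows that $\operatorname{Hess}f_J(X_J^*)$ is invertible, and then that $X\mapsto(X_J,(\lambda_j)_{j\notin J})$ is a submersion at $X^*$.

We can thus choose coordinates $(\mathbf u,\mathbf y,\omega)$ centered at $X^*$, where $\mathbf u$ parametrizes $X_J$ and $\mathbf y=(\lambda_j)_{j\notin J}$. In these coordinates,
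$$f=f_J(\mathbf u)+\|\mathbf y\|^2,$$
and $0$ is a nondegenerate critical point of $f_J$. Therefore
$$|f-f(X^*)|\le C(\|\mathbf u\|^2+\|\mathbf y\|^2),\qquad\|\operatorname{grad}f\|^2\ge c(\|\mathbf u\|^2+\|\mathbf y\|^2).$$
This proves (7.1). Theorem 4.1 with $\theta=1/2$ gives the R-linear convergence. □

## 8 Conclusions

Under the shift condition (2.3), Algorithm A converges for every tensor with a larger rate exponent than the one in [7], and it converges R-linearly for a generic tensor. For fixed $r<n$, the best exponent valid for all tensors has the exact order $m^{-D}$ as $m\to\infty$. For fixed $m\ge100$, Theorems 5.1 and 6.3(c) show that $\log(1/\kappa^*)$ has the order $nr\log m$ as $n\to\infty$, uniformly in $r\le n$.

Two questions remain open. For $r=n\ge4$, the powers of $m$ in our upper and lower bounds differ by three. For small orders, such as $m=3$ and $m=4$, our upper bounds apply, but we have no matching lower bound.
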